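# EXACT SOLUTIONS OF SAMPLE-PATH VARIATIONAL INEQUALITIES WITH JUMPS, WITH AN APPLICATION TO OPTION PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how often a sample-path variational inequality has an exact solution when the sample functions jump. We treat independent, nonlattice replications, each jumping across one continuously distributed surface, near a coherently oriented solution on a polyhedral set. Under Lipschitz, differentiability and moment conditions we find the limit law of the number of solutions. Its mean is an average of ratios of determinants of the pathwise and true Jacobians. A solution exists with probability tending to one if and only if the determinant is bounded on certain explicit sets of matrices. For an American call with two dividends, we show that the gradient equation for the first threshold almost surely has no nearby solution for infinitely many sample sizes.

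## 1 INTRODUCTION

This paper asks whether the problem posed by the sample-path method has a solution when the simulated functions are discontinuous. In this section we recall the method and explain how the question arises in option pricing.

Given a polyhedral convex set $C\subset\mathbb R^k$ and an expectation function $f$, one seeks $x_0\in C$ with

$$\langle f(x_0),x-x_0\rangle\ge0\quad\text{for all }x\in C.\tag{1}$$

The method replaces $f$ by a simulated average $f_n$ and solves the resulting problem. Gürkan, Özge, and Robinson (1996) showed that, under a nonsingularity condition called coherent orientation, that problem almost surely has solutions near $x_0$ for all large $n$. They required that the $f_n$ converge continuously to $f$, and also that each $f_n$ be continuous.

Their example was an American call with one dividend. Its sample value is a step function of the exercise threshold, but its smoothed gradient estimator is continuous. Now add a second dividend. A change in the first threshold then moves some simulated prices across the second threshold, so the gradient estimator itself jumps. Continuous convergence still holds, but $f_n$ may step over zero.

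The jumps have size of order $1/n$, so one might expect their effect to vanish. However, their spacing is also of order $1/n$. We shall show that their effect persists in the limit, compute it, and decide exactly when it leaves solvability intact.

Section 2 states the two main theorems and relates them to earlier work. Sections 3 and 4 prove them. Section 5 treats the option, and Section 6 concludes.

## 2 VARIATIONAL INEQUALITIES WITH DISCONTINUOUS SAMPLE PATHS

Let $V$ be a closed ball centered at $x_0$, and write $B_r$ for the ball of radius $r$ about the origin. A replication is a pair $\omega=(\eta,U)$, where the real variable $U$ is independent of $\eta$ and has a bounded continuous density $p$. For independent replications $\omega_i$ and measurable $F^\pm$ and $g$, put

$$F(x,\omega)=\begin{cases}F^+(x,\omega),&U\le g(x,\eta),\\ F^-(x,\omega),&U>g(x,\eta),\end{cases}\qquad f_n=\frac1n\sum_{i=1}^nF(\cdot,\omega_i),\qquad f=EF.$$

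The *normal map* is $f_C(z)=f(\Pi_Cz)+z-\Pi_Cz$, where $\Pi_C$ is the Euclidean projector. Its zeros correspond one-to-one to solutions of (1), through $x=\Pi_Cz$ and $z=x-f(x)$. Let $z_0=x_0-f(x_0)$, and let $K=T_C(x_0)\cap f(x_0)^\perp$ be the critical cone.

Each nonempty face of $K$, added to the normal cone on its relative interior, gives a *cell* $\sigma$. On $\sigma$, the projector $\Pi_K$ equals the orthogonal projector $P_\sigma$ onto the span of that face. For a matrix $H$ write $H_\sigma=HP_\sigma+I-P_\sigma$. The normal map $H_K$ is *coherently oriented* if all the $\det H_\sigma$ have the same nonzero sign.

We make the following assumptions.

**a.** The functions $F^\pm$ are continuous in $(x,U)$. On $V$ they are bounded by $L(\omega)$ and Lipschitz with modulus $L(\omega)$, and $g(\cdot,\eta)$ is Lipschitz with a fixed modulus $\ell$. Here $EL^2<\infty$, and $L(\eta,v)\le\bar L(\eta)$ for $v\in g(V,\eta)$, where $E\bar L^2<\infty$. Almost surely, $F^\pm$ and $g$ have strong Fréchet derivatives in $x$ at $x_0$.

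**b.** $F(x_0,\omega)$ is nonlattice: $|Ee^{i\langle\theta,F(x_0,\omega)\rangle}|<1$ for $\theta\ne0$. In particular its covariance $\Sigma$ is nonsingular.

**c.** The point $x_0$ solves (1), and $M_K$ is coherently oriented, where $M=df(x_0)$.

Let $A=E\,dF(x_0,\omega)$ be the mean pathwise derivative, which is what infinitesimal perturbation analysis estimates. The jump of a replication and the normal to its switching surface are

$$J=(F^+-F^-)(x_0,\eta,g(x_0,\eta)),\qquad \nu=\nabla g(x_0,\eta).$$

Let $\Lambda$ be the law of $(J,\nu)$ weighted by $p(g(x_0,\eta))$. This is a finite measure. We check in Section 3 that $f$ has the strong derivative

$$M=A+\int J\nu^{\mathsf T}d\Lambda.\tag{2}$$

We use two known facts. First, $\Pi_C(z_0+h)=x_0+\Pi_Kh$ for small $h$ (Facchinei and Pang 2003, Section 4.1). Second, a coherently oriented $M_K$ is a piecewise linear homeomorphism of $\mathbb R^k$ (Robinson 1992). Hence $x_0$ is isolated, and we shrink $V$ so that it contains no other solution of (1). Let $N_n$ be the number of solutions in $V$ of (1) with $f_n$ in place of $f$.

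For each cell, let $\Lambda_\sigma$ be the image of $\Lambda$ under $(J,\nu)\mapsto(J,P_\sigma\nu)$. Take a Poisson process of points $(t_i,J_i,\nu_i)$ with intensity $dt\,d\Lambda_\sigma$, $t\in\mathbb R$, and define

$$Y_\sigma(u)=A_\sigma u+\sum_iJ_i\big(\mathbf 1\{t_i\le\langle\nu_i,u\rangle\}-\mathbf 1\{t_i\le0\}\big),\qquad u\in\mathbb R^k.\tag{3}$$

Then $EY_\sigma(u)=M_\sigma u$. Let $N^*_\sigma\ge1$ be the number of zeros of $Y_\sigma$, counting the origin. Finally, let $\gamma$ be the $N(0,\Sigma)$ density and put $\gamma_\sigma=\int_{M_\sigma\sigma}\gamma$. These weights are positive and sum to one.

**Theorem 1** *Assume a–c. For each $\mathcal J\subset\{1,2,\dots,\infty\}$,*

$$\lim_{n\to\infty}P(N_n\in\mathcal J)=\sum_\sigma\gamma_\sigma\frac{|\det A_\sigma|}{|\det M_\sigma|}\,E\left[\frac{\mathbf 1\{N^*_\sigma\in\mathcal J\}}{N^*_\sigma}\right].\tag{4}$$

*Thus $N_n$ converges in law to a finite random variable with mean $\sum_\sigma\gamma_\sigma|\det A_\sigma|/|\det M_\sigma|$. The limit $\pi=\lim_nP(N_n\ge1)$ is positive exactly when some $A_\sigma$ is nonsingular.*

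To decide when $\pi=1$, we consider the Jacobians obtainable from (2) by changing the frequencies of the jumps.

**Definition 1** Let $\mathcal B_\sigma$ be the closed convex cone generated by the matrices $J\nu^{\mathsf T}$ with $(J,\nu)\in\operatorname{supp}\Lambda_\sigma$. Let $\mathcal M_\sigma$ be the path component containing $M_\sigma$ of the set of nonsingular matrices in $A_\sigma+\mathcal B_\sigma$.

**Theorem 2** *Assume a–c. Then $\pi=1$ if and only if the determinant is bounded on $\mathcal M_\sigma$ for every cell $\sigma$. Otherwise, with probability one, $N_n=0$ for infinitely many $n$.*

For illustration take $C=\mathbb R^k$. Suppose that $A$ is symmetric, $M$ is positive definite, and each $J$ is a nonpositive multiple of $\nu$, as when one minimizes a function with concave kinks. Every $H\in\mathcal M$ then satisfies $0\prec H\preceq A$, so $\pi=1$.

An arbitrarily small non-integrable term can destroy this. Let $k=2$ and $A=I$, and let $\Lambda$ put masses in $(0,1)$ on the two pairs $(-(1,-a),e_1)$ and $(-(a,1),e_2)$. With frequencies $d_1,d_2$ the determinant is

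$$(1-d_1)(1-d_2)+a^2d_1d_2.$$

For $a=0$ we have $\pi=1$. For $a\ne0$, fixing $d_1\in(1/(1+a^2),1)$ and letting $d_2\to\infty$ shows that $\pi<1$.

We now compare these results with the literature. The existence results of Gürkan, Özge, and Robinson (1996, 1999), King and Rockafellar (1993), and Chen, Shapiro, and Sun (2019) concern continuous sample functions. For discontinuous estimating equations, Huber (1967) and Pakes and Pollard (1989) work with approximate roots. Nguyen, Westerhout, and Guo (2026) obtain rates for minimizing discontinuous objectives. We know of no published limit law for the number of exact solutions in the present setting, nor of a necessary and sufficient condition for their existence.

Several ingredients are borrowed. Poisson limits at scale $1/n$ occur in nonregular estimation (Chernozhukov and Hong 2004). The mean in Theorem 1 is a formula of Kac–Rice type. For $k=1$ and increasing sample functions, (4) reduces to the classical probability that a subordinator hits a distant level (Bertoin 1996). Our local limit argument follows Stone (1965) and Breiman (1968).

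The auxiliary Lemma 4 reduces a finite system to two classical cases, treated by a potential (see Kukushkin 2005) and by the theorem of Tarski (1955). Vanelli *et al.* (2025) combine these two mechanisms in signed network games. The rank-one cuts in that reduction appear in Loewy (1986), and its determinant hypothesis is akin to the positive ray test of Fang and Ma (2026).

## 3 THE NUMBER OF SOLUTIONS

In this section we prove Theorem 1. We first study the sample-path problem near a fixed point at which its residual happens to be of order $1/n$, and then integrate over that point. The letter $c$ denotes constants, and probability spaces are taken to be complete.

If $F^{[x]}$ is the branch active at $x$, then

$$F(x')-F(x)=F^{[x]}(x')-F^{[x]}(x)+(F^+-F^-)(x')\big(\mathbf 1\{U\le g(x')\}-\mathbf 1\{U\le g(x)\}\big).\tag{5}$$

Let $e_\delta(\omega)$ be the largest Lipschitz modulus on $x_0+B_\delta$ of $F^{[x]}-dF(x_0,\omega)$, for $x$ in that ball. Then $e_\delta\le2L$, and $e_\delta\to0$ almost surely as $\delta\to0$. The last term of (5) has mean

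$$E\int_{g(x)}^{g(x')}(F^+-F^-)(x',\eta,v)\,p(v)\,dv.$$

Dominated convergence now gives (2) as a strong derivative.

At each $x$, $F$ is almost surely continuous, and it has an integrable bound. Hence $f_n\to f$ uniformly on $V$ almost surely (Shapiro, Dentcheva, and Ruszczyński 2009, Theorem 7.48). We can therefore choose $\delta_n\to0$, with $\delta_n\ge n^{-1/4}$, so that with probability tending to one $N_n$ equals the number of zeros of

$$\Psi_n(w)=n(f_n)_C(z_0+w/n)=\sum_{i=1}^n\big[F(x_0+\Pi_Kw/n,\omega_i)-f(x_0)\big]+w-\Pi_Kw$$

in $Q_n=B_{n\delta_n}$. In the limit calculations $N_n$ will denote this number. Let $\kappa\ge1$ be a Lipschitz modulus for $M_K$ and its inverse.

**Lemma 1** *Let $X$ be a random map from $Q\subset\mathbb R^k$ to $\mathbb R^k$ with $E|X(u)-EX(u)|^2\le c|u|$. Suppose that its oscillation on any ball of radius $\rho$ is bounded by a variable whose mean and variance are at most $c\rho$. Then for $\varepsilon,r>0$,*

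$$P\big(|X(u)-EX(u)|>\varepsilon\max\{|u|,r\}\text{ for some }u\in Q\big)\le c'/r,$$

*where $c'$ depends only on $c$, $\varepsilon$ and $k$.*

*Proof.* For $s=2^jr$, cover $Q\cap B_{2s}$ by a bounded number of balls of radius $\varepsilon s/(4c)$ centered in that set. On each ball $EX$ oscillates by at most $\varepsilon s/4$. By Chebyshev's inequality, except with probability $O(1/s)$, $X$ oscillates by at most $\varepsilon s/2$ on each ball and is within $\varepsilon s/4$ of its mean at each center. Sum over $j\ge0$. ∎

The lemma applies to (3), also after its intensity is multiplied by a bounded nonnegative function. Indeed, the oscillation on $u+B_\rho$ of the jump part is at most $\sum|J_i|\mathbf 1\{|t_i-\langle\nu_i,u\rangle|\le\ell\rho\}$.

It also applies to increments of the sum in $\Psi_n$, and of either half of that sum. By (5), on a subset of $V$ of diameter $d$ containing $x$, the oscillation of $F$ is at most $Ld+2\bar L\mathbf 1\{|U-g(x)|\le\ell d\}$. The first two moments of this bound are $O(d)$.

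Next let $\psi_x$ be the characteristic function of $F(x,\omega)$. Since $F(x)\to F(x_0)$ in $L^2$, assumption b gives, for each $\Theta$, an $a>0$ such that

$$|\psi_x(\theta)|\le e^{-a|\theta|^2}\qquad(|\theta|\le\Theta,\ x\text{ near }x_0).\tag{6}$$

The probability of any unit ball is at most a constant times the integral over $B_1$ of the modulus of the characteristic function (Esseen 1966). So for large $n$, either half of the sum in $\Psi_n(w)$ lies in a given ball of radius $R\ge1$ with probability at most $cR^kn^{-k/2}$. If events $\mathcal E_1$ and $\mathcal E_2$ each depend on only one half of the sample, conditioning on that half gives

$$P\big(|\Psi_n(w)|\le R,\ \mathcal E_1\cup\mathcal E_2\big)\le cR^kn^{-k/2}\big(P\mathcal E_1+P\mathcal E_2\big).\tag{7}$$

Call $w\in Q_n$ *$(r,\varepsilon)$-regular* if

$$|\Psi_n(w')-\Psi_n(w)-M_Kw'+M_Kw|\le\varepsilon\max\{|w'-w|,r\}\quad\text{for all }w'\in Q_n.$$

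The Lipschitz modulus of $E\Psi_n-M_K$ on $Q_n$ tends to zero. Lemma 1 and (7) therefore give, for large $n$ and uniformly in $w$, $r$ and $R\ge1$,

$$P\big(|\Psi_n(w)|\le R,\ w\text{ is not }(r,\varepsilon)\text{-regular}\big)\le c_\varepsilon R^kn^{-k/2}/r.\tag{8}$$

If $|\Psi_n(w)|\le R$ and $w$ is $(\rho,1/(2\kappa))$-regular with $\rho>4\kappa R$, then

$$|\Psi_n(w')|>R\quad\text{whenever }|w'-w|\ge\rho.\tag{9}$$

For $\mathcal J\subset\{0,1,\dots,\infty\}$ define

$$q_\sigma(R,\mathcal J)=\frac{E\operatorname{vol}\{y\in B_R:\#Y_\sigma^{-1}(y)\in\mathcal J\}}{\operatorname{vol}B_R}.$$

**Lemma 2** *For $v\in\operatorname{int}\sigma$ and $R\ge1$,*

$$n^{k/2}P\big(|\Psi_n(\sqrt n\,v)|\le R,\ N_n\in\mathcal J\big)\to\gamma(M_\sigma v)\operatorname{vol}(B_R)\,q_\sigma(R,\mathcal J).$$

*Proof.* Put $w_n=\sqrt n\,v$, $x_n=x_0+P_\sigma v/\sqrt n$ and $S_n=\Psi_n(w_n)$, so that $ES_n/\sqrt n\to M_\sigma v$. Fix $\rho$. Call replication $i$ *marked* if $t_i=n(U_i-g(x_n,\eta_i))$ satisfies $|t_i|\le\ell\rho$. Only marked replications can switch branches on $w_n+B_\rho$.

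Let $\Xi_n$ consist of the points $(t_i,J_i,P_\sigma\nu_i)$ of the marked replications. Its mean measure converges in total variation to $dt\,d\Lambda_\sigma$ on $|t|\le\ell\rho$. Let $\Xi$ be Poisson with that intensity.

For a bounded continuous $h\ge0$, consider $E\exp(i\langle\theta,S_n\rangle-\Xi_n(h))$. Up to a deterministic phase, it is the $n$th power of

$$\psi_{x_n}(\theta)-E\big[e^{i\langle\theta,F(x_n)\rangle}(1-e^{-h});\text{ marked}\big].$$

The subtracted term is $O(1/n)$, so by (6) the power has modulus at most $ce^{-an|\theta|^2}$ for $|\theta|\le\Theta$. At $\theta=\zeta/\sqrt n$ the subtracted term is $n^{-1}(\int(1-e^{-h})\,dt\,d\Lambda_\sigma+o(1))$, and the transform tends to

$$\exp\big(i\langle\zeta,M_\sigma v\rangle-\tfrac12\langle\zeta,\Sigma\zeta\rangle\big)\,Ee^{-\Xi(h)}.$$

For every continuous integrable $\chi$ with compactly supported Fourier transform, inversion now gives

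$$n^{k/2}E\big[\chi(S_n)e^{-\Xi_n(h)}\big]\to\gamma(M_\sigma v)\,Ee^{-\Xi(h)}\int\chi .$$

Applying this to $\chi_0(y)e^{i\langle\theta,y\rangle}$, for one strictly positive $\chi_0$ of this kind, and using the continuity theorem, we extend it to all continuous $\chi$ of compact support. Hence $n^{k/2}P(|S_n|\le R)\to\gamma(M_\sigma v)\operatorname{vol}B_R$. Moreover, given $|S_n|\le R$, the pair $(S_n,\Xi_n)$ converges in law to $(y,\Xi)$, with $y$ uniform on $B_R$ and independent of $\Xi$.

Under the same conditioning, the following errors tend to zero in probability:

- the quantities $\|n^{-1}\sum dF(x_0,\omega_i)-A\|$ and $n^{-1}\sum e_{\delta_n}(\omega_i)$;
- the suprema, over marked $i$ and $u\in B_\rho$, of $L(\omega_i)/n$, of $|(F^+-F^-)(x_n+P_\sigma u/n,\omega_i)-J_i|$, and of $|n[g(x_n+P_\sigma u/n,\eta_i)-g(x_n,\eta_i)]-\langle P_\sigma\nu_i,u\rangle|$.

Indeed, this holds unconditionally for each half of the sample, by the law of large numbers and dominated convergence. Inequality (7) transfers it to the conditional law.

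Pass to a representation in which all these convergences are almost sure. Fix a pattern $s$ of zeros and ones for the indicators of the marked replications. By (5), wherever that pattern prevails, $\Psi_n(w_n+u)$ agrees with a map that converges in Lipschitz norm on $B_\rho$ to

$$y+A_\sigma u+\sum_iJ_i(s_i-\mathbf 1\{t_i\le0\}).$$

The switching functions converge uniformly. Since $y$ has a density, almost surely none of these finitely many affine maps vanishes on a switching hyperplane or on the boundary of $B_\rho$. If $A_\sigma$ is singular, none vanishes at all. If it is nonsingular, each zero persists and remains unique under small Lipschitz perturbations. So $\Psi_n(w_n+\cdot)$ and $y+Y_\sigma$ eventually have equally many zeros in $B_\rho$.

By (8) and (9), the conditional probability of a zero outside $w_n+B_\rho$ is $O(1/\rho)$. Lemma 1 gives the same bound for $y+Y_\sigma$. Let $\rho\to\infty$. ∎

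We now introduce the normalized volume of the set of near-solutions,

$$Z_n=\frac1{\operatorname{vol}B_R}\int_{|w|\le T\sqrt n}|\det dM_K(w)|\,\mathbf 1\{|\Psi_n(w)|\le R\}\,dw.$$

Lemma 2 and dominated convergence, justified by (7), give

$$E[Z_n;N_n\in\mathcal J]\to\sum_\sigma q_\sigma(R,\mathcal J)\int_{M_\sigma(\sigma\cap B_T)}\gamma.\tag{10}$$

**Lemma 3** $\displaystyle\lim_{T\to\infty}\limsup_{R\to\infty}\limsup_{n\to\infty}E|Z_n-1|=0.$

*Proof.* Fix $\varepsilon\le1/(8\kappa)$. Suppose that $w$ is $(r,\varepsilon)$-regular and $|\Psi_n(w)|\le r$, and put $b=M_Kw-\Psi_n(w)$. For $w'\in Q_n$ with $|M_Kw'-b|\le r$ we have

$$|w'-w|\le2\kappa r,\qquad|\Psi_n(w')|\le|M_Kw'-b|+2\kappa\varepsilon r.\tag{11}$$

Let $\mathcal G_r$ be the cubic lattice through the origin with covering radius $r/(4\kappa)$. By (11), a point $w'\in\mathcal G_{r/2}$ nearest to $M_K^{-1}b$ satisfies $|\Psi_n(w')|\le r/2$.

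Start at $w=0$ with the largest $r=2^jR$ not exceeding $T\sqrt n/(4\kappa)$, and repeat this step until $r=R$. All points involved, including those in a final application of (11), lie in $B_{T\sqrt n}$.

The initial requirement $|\Psi_n(0)|\le r$ fails with probability at most $c/T^2$. At level $r$ there are at most $c(T\sqrt n/r)^k$ lattice points. By (8), the probability that one of them has $|\Psi_n|\le r$ but is not regular is at most $c_\varepsilon T^k/r$.

Thus, except with probability $c/T^2+c_\varepsilon T^k/R$, we reach a point at which (11) holds with $r=R$. Changing variables by $M_K$ then gives $Z_n\ge(1-2\kappa\varepsilon)^k$. By (10), $\lim EZ_n\le1$. The result follows from $E|Z_n-1|=E(Z_n-1)+2E(1-Z_n)_+$, since $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 1.* By (10) and Lemma 3, it suffices to find the limit of $q_\sigma(R,\mathcal J)$ as $R\to\infty$ when $0\notin\mathcal J$. We drop the subscript $\sigma$.

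The map $Y$ is affine, with linear part $A$, on each piece of a locally finite hyperplane arrangement. If $A$ is singular, its range is null and $q=0$. Otherwise all its fibers are almost surely finite, because Lemma 1 shows that $|Y(u)|\to\infty$ as $|u|\to\infty$. Put $N(u)=\#Y^{-1}(Y(u))$. A change of variables gives

$$\operatorname{vol}\{y\in B_R:\#Y^{-1}(y)\in\mathcal J\}=|\det A|\int_{Y^{-1}(B_R)}\frac{\mathbf 1\{N(u)\in\mathcal J\}}{N(u)}\,du.$$

By Lemma 1, for each $\varepsilon>0$ the domain of integration lies between $M^{-1}B_{(1-\varepsilon)R}$ and $M^{-1}B_{(1+\varepsilon)R}$ with probability tending to one. Both the left side and the integral over $M^{-1}B_R$ are bounded by $cR^k$. Replacing the domain by $M^{-1}B_R$ therefore changes the expectation by $o(R^k)$.

Finally, the shift $t\mapsto t-\langle\nu,u\rangle$ preserves the intensity, so $N(u)$ has the law of $N^*$. This proves (4). The other assertions follow because $N^*<\infty$ when $A$ is nonsingular. ∎

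## 4 THE DETERMINANT CONDITION

To prove Theorem 2 we need a fact about systems with finitely many jumps. For a real square matrix $W$ and $D=\operatorname{diag}(d)$, put $\Delta(d)=\det(I-DW)$. Let $\mathcal D(W)$ be the path component of the origin in $\{d\ge0:\Delta(d)\ne0\}$. Call $W$ *tame* if $\Delta$ is bounded there. Principal submatrices of a tame matrix are tame.

**Lemma 4** *If $W$ is tame and the $\varphi_i:\mathbb R\to\mathbb R$ are nondecreasing with finitely many values, then the equations $a_i=\varphi_i((Wa)_i)$ have a common solution.*

*Proof.* We prove the following statement by induction on the order of $W$.

(R) For any index $o$, and for $\alpha$ ranging over any finite set, there are vectors $a(\alpha)$ with $a_o=\alpha$ that satisfy the equations for $i\ne o$ and make $(Wa(\alpha))_o$ nondecreasing in $\alpha$.

This implies the lemma, since $\alpha\mapsto\varphi_o((Wa(\alpha))_o)$ is then a nondecreasing self-map of the finite range of $\varphi_o$.

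*Step 1: signs.* Put $G(d)=W(I-DW)^{-1}$. Then

$$\Delta(d+te_l)=\Delta(d)(1-tG_{ll}),\qquad\partial_lG_{ij}=G_{il}G_{lj}.$$

Tameness forces $G_{ll}\ge0$ on $\mathcal D(W)$. In particular $W_{ll}\ge0$, which settles order one. It also follows that decreasing a coordinate of $d$ never leads out of $\mathcal D(W)$.

Increasing $d_l$ within $\mathcal D(W)$ replaces $G_{ij}$ by $G_{ij}+cG_{il}G_{lj}$, where $c=t/(1-tG_{ll})$ takes every value in $[0,\infty)$. Taking $j=i$ shows that $G_{il}G_{li}\ge0$.

When the off-diagonal entries of $G$ are nonzero, call a triple $\{i,j,l\}$ *negative* if $G_{ij}G_{jl}G_{li}<0$, and *reversible* if $G_{ij}G_{jl}G_{li}=G_{ji}G_{lj}G_{il}$. For a negative triple, $G_{ij}+cG_{il}G_{lj}$ and $G_{ji}+cG_{jl}G_{li}$ both change sign at positive values of $c$. Their product is nonnegative, so these values coincide. Thus every negative triple is reversible.

If $W$ is reducible, solve its two triangular blocks in order. Use (R) for the block containing $o$ and the lemma for the other, absorbing the input from the first block into the $\varphi_i$ of the second. This gives (R).

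We may therefore assume that $W$ is irreducible. No off-diagonal $G_{ij}$ then vanishes identically, because a shortest path from $i$ to $j$ contributes a nonzero monomial to $\sum_rW(DW)^r$. Choose $d>0$ so small that nonzero entries of $W$ keep their signs in $G$. Choose it also so that an entry or $2\times2$ minor of $G$ vanishes at $d$ only if it vanishes identically.

*Step 2: no negative triple.* Take $s_1=1$ and $s_j=\operatorname{sgn}G_{1j}$ for $j\ne1$. Then $s_is_jW_{ij}\ge0$ for all $i,j$. The substitution $a_i\mapsto s_ia_i$ preserves the form of (R), so we may assume $W\ge0$. By Tarski's theorem the equations for $i\ne o$ have a least solution. It is nondecreasing in $\alpha$, which gives (R).

*Step 3: all triples reversible.* Multiplying each row $j\ne1$ by $G_{1j}/G_{j1}>0$ makes $G$ symmetric, and it does the same for $W=G(I+DG)^{-1}$. Absorbing these factors into the $\varphi_i$, we may assume that $W$ is symmetric.

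For $i\ne o$ restrict $a_i$ to the values $v_1<v_2<\cdots$ of $\varphi_i$. Only finitely many arguments $h=(Wa)_i$ can then occur. Choose numbers $c_j$, different from all of them, such that $\varphi_i(h)>v_j$ exactly when $h>c_j$. Define $\Phi_i$ by $\Phi_i(v_{j+1})-\Phi_i(v_j)=c_j(v_{j+1}-v_j)$. Then $\varphi_i(h)$ is the unique maximizer of $hv-\Phi_i(v)$.

Let $a(\alpha)$ maximize $\frac12\langle a,Wa\rangle-\sum_{i\ne o}\Phi_i(a_i)$ subject to $a_o=\alpha$. Since $W_{ii}\ge0$, a violated equation would allow a strict improvement. Adding the optimality inequalities for two values of $\alpha$ shows that $\sum_{j\ne o}W_{oj}a_j(\alpha)$ is nondecreasing. Since $W_{oo}\ge0$, (R) follows.

*Step 4: otherwise $W$ has a rank-one cut.* Among any four indices the number of negative triples is even, and three reversible triples force the fourth to be reversible.

Some four indices contain both a negative and an irreversible triple. To see this, suppose not, and let $\{1,2,3\}$ be negative. Every triple with two indices in $\{1,2,3\}$ is then reversible. For further indices $s,t$, parity gives a negative triple $\{i,j,s\}$ with $i,j\le3$. So $\{i,s,t\}$ is reversible, and hence so is $\{1,s,t\}$. Thus all triples containing $1$, and therefore all triples, are reversible, which was excluded.

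Label four such indices so that $\{1,2,3\}$ and $\{1,2,4\}$ are negative. The other two triples are irreversible. Put $r_{ij}=G_{i4}G_{4j}/G_{ij}$, so that $r_{12}=r_{21}$ and $r_{13}\ne r_{31}$. The triple $\{1,2,3\}$ remains negative, hence reversible, near $d$. Its reversibility identity and the logarithmic derivative of that identity in $d_4$ give

$$r_{23}r_{31}=r_{32}r_{13},\qquad r_{23}+r_{31}=r_{32}+r_{13}.$$

Hence $r_{23}=r_{13}$, that is, $G_{14}/G_{24}=G_{13}/G_{23}$.

For $t\ne1,2$ put $\mu_t=G_{1t}/G_{2t}$ and $\mu'_t=G_{t1}/G_{t2}$. These have the same sign. If either has sign opposite to $G_{12}$, then $\{1,2,t\}$ is negative, and so $\mu'_tG_{12}=\mu_tG_{21}$. Consequently $\mu_t=\mu_3$ if and only if $\mu'_t=\mu'_3$. Let $T\supset\{3,4\}$ be the set of such $t$, and let $S\supset\{1,2\}$ be its complement.

For $t\in T$ the minor $G_{13}G_{2t}-G_{1t}G_{23}$ vanishes identically. Differentiating it in $d_s$ gives

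$$(G_{1s}-\mu_3G_{2s})(G_{s3}G_{2t}-G_{st}G_{23})=0.$$

The first factor is nonzero for $s\in S\setminus\{1,2\}$, so the block $G_{ST}$ has rank one. By transposition so does $G_{TS}$. Now $(I-DW)^{-1}=I+DG$, and inversion preserves the ranks of these off-diagonal blocks. Therefore

$$W_{ST}=yz^{\mathsf T},\qquad W_{TS}=z'y'^{\mathsf T}$$

for some $y,y'\in\mathbb R^S$ and $z,z'\in\mathbb R^T$.

*Step 5: splitting at the cut.* Let $\Delta_S,\Delta_T$ be the determinants belonging to $W_{SS},W_{TT}$, and put

$$\beta_S=y'^{\mathsf T}(I-D_SW_{SS})^{-1}D_Sy,\qquad\beta_T=z^{\mathsf T}(I-D_TW_{TT})^{-1}D_Tz'.$$

Then $\Delta=\Delta_S\Delta_T(1-\beta_S\beta_T)$. For $s\in S$ and $t\in T$ it follows that

$$\frac{\partial_s\beta_S\,\partial_t\beta_T}{(1-\beta_S\beta_T)^2}=-\partial_s\partial_t\log\Delta=G_{st}G_{ts}.$$

The right side is nonnegative on $\mathcal D(W)$ and is not identically zero.

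Replacing $(y,z)$ by $(-y,-z)$ if necessary, we may assume that some $\partial_t\beta_T$ is positive along a sequence $d_T\to0$. For $d_S\in\mathcal D(W_{SS})$ and small $d_T$, the point $(d_S,d_T)$ lies in $\mathcal D(W)$. Hence every $\partial_s\beta_S$ is nonnegative on $\mathcal D(W_{SS})$. These derivatives are not identically zero, so the same argument gives $\partial_t\beta_T\ge0$ on $\mathcal D(W_{TT})$. Integrating from the origin yields $\beta_S,\beta_T\ge0$.

Now define two matrices of smaller order than $W$:

$$W'=\begin{pmatrix}W_{SS}&y\\y'^{\mathsf T}&0\end{pmatrix},\qquad W''=\begin{pmatrix}W_{TT}&z'\\z^{\mathsf T}&0\end{pmatrix}.$$

With weight $e\ge0$ on the new index, the determinant belonging to $W'$ is $\Delta_S(1-e\beta_S)$. This is at most $\Delta_S$ while $d_S\in\mathcal D(W_{SS})$. So $\Delta_S$ cannot reach zero along a path in $\mathcal D(W')$, and $W'$ is tame. Likewise $W''$ is tame.

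By symmetry assume $o\in S$. Apply (R) to $W''$ at its new index, with input $\beta$ ranging over the finitely many possible values of $\langle y',a_S\rangle$. This gives solutions $a_T(\beta)$ for which $\varphi_*(\beta)=\langle z,a_T(\beta)\rangle$ is nondecreasing. Extend $\varphi_*$ to a nondecreasing step function, assign it to the new index of $W'$, and apply (R) to $W'$ at $o$. Together the two solutions give (R) for $W$. ∎

*Proof of Theorem 2.* We work in one cell and drop its subscript.

*Sufficiency.* Suppose that the determinant is bounded on $\mathcal M$. For $H\in\mathcal M$ and $(J,\nu)\in\operatorname{supp}\Lambda$,

$$\det(H+tJ\nu^{\mathsf T})=\det H\,\big(1+t\langle\nu,H^{-1}J\rangle\big).$$

Boundedness forces $\langle\nu,H^{-1}J\rangle\le0$. Hence $\operatorname{tr}(H^{-1}B)\le0$ for all $B\in\mathcal B$.

It follows that $|\det|$ does not decrease along the segment from $M$ to any matrix $A+\int bJ\nu^{\mathsf T}d\Lambda$ with $0\le b\le1$. All these matrices, including $A$, therefore lie in $\mathcal M$. They form a bounded set, so their singular values are at least some $\mu>0$.

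Let $Y^R$ be (3) with only the finitely many points having $|t_i|\le\ell R$. It agrees with $Y$ on $B_R$. For these points put $W_{ij}=-\langle\nu_i,A^{-1}J_j\rangle$. The matrix $W$ is tame, because

$$\det\Big(A+\sum_id_iJ_i\nu_i^{\mathsf T}\Big)=\det A\,\det(I-DW).$$

Given $y\in\mathbb R^k$, apply Lemma 4 with

$$\varphi_i(h)=\mathbf 1\{t_i\le h+\langle\nu_i,A^{-1}y\rangle\}-\mathbf 1\{t_i\le0\}.$$

The point $u=A^{-1}(y-\sum a_iJ_i)$ satisfies $Y^R(u)=y$. Thus $Y^R$ is onto.

We have $EY^R(u)=(A+\int bJ\nu^{\mathsf T}d\Lambda)u$ with $b=\min\{1,\ell R/|\langle\nu,u\rangle|\}$. By Lemma 1, with probability $1-O(1/R)$ we have $|Y^R(u)|\ge\mu R/2$ for all $|u|\ge R$. On that event $Y$ attains every $y$ with $|y|<\mu R/2$. So $Y$ is almost surely onto. If this holds in every cell, then every $q_\sigma(R,\{0\})$ vanishes, and (10) and Lemma 3 give $\pi=1$.

*Necessity.* Suppose that the determinant is unbounded on $\mathcal M$. Choose a path in $\mathcal M$ to $M$ from a matrix whose determinant exceeds $|\det A|$ in modulus. The integrals $\int bJ\nu^{\mathsf T}d\Lambda$ with bounded $b\ge0$ are dense in $\mathcal B$. Polygonal approximation therefore gives uniformly bounded weights $b_s(J,\nu)\ge0$, uniformly Lipschitz in $s\in[0,1]$, such that

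$$b_1=1,\qquad H_s=A+\int b_sJ\nu^{\mathsf T}d\Lambda\text{ is nonsingular},\qquad|\det H_0|>|\det A|.$$

Let $\mu>0$ be a lower bound for the singular values of the $H_s$.

Put $s(t)=\min\{1,\varepsilon\log_+(|t|/R)\}$, and let $\tilde Y$ be (3) with intensity $b_{s(t)}\,dt\,d\Lambda$. The intensity has changed only on a set of finite measure, so the law of $\tilde Y$ is absolutely continuous with respect to that of $Y$. Its mean is

$$E\tilde Y(u)=Au+\int J\langle\nu,u\rangle\int_0^1b_{s(\theta\langle\nu,u\rangle)}\,d\theta\,d\Lambda.$$

We have $|s(\theta\langle\nu,u\rangle)-s(|u|)|\le\varepsilon\big|\log(\theta|\langle\nu,u\rangle|/|u|)\big|$, and $x(1+|\log x|)$ is bounded on $(0,\ell]$. Thus $|E\tilde Y(u)-H_{s(|u|)}u|\le c\varepsilon|u|$. By Lemma 1, for large $R$ there is positive probability that

$$|\tilde Y(u)-H_{s(|u|)}u|\le c_1\varepsilon\max\{|u|,R\}\quad\text{for all }u,$$

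where $c_1$ depends on neither $\varepsilon$ nor $R$.

Take $c_1\varepsilon<\mu/2$ and $R'=\mu R/2\ge1$. On this event, $|\tilde Y(u)|\le R'$ implies $|u|<R$ and $|H_0u|\le R'+c_1\varepsilon R$. Each affine piece of $\tilde Y$ multiplies volume by $|\det A|$. Hence the fraction of $B_{R'}$ covered by $\tilde Y$ is at most

$$(1+2c_1\varepsilon/\mu)^k\,\frac{|\det A|}{|\det H_0|},$$

which is less than one for small $\varepsilon$. By absolute continuity, $q(R',\{0\})>0$.

Call $w$ a *witness* if $N_n=0$, $|\Psi_n(w)|\le R'$, and $w$ is $(\rho,1/(2\kappa))$-regular. Integrate Lemma 2 and (8) over $v$ in a fixed ball inside $\sigma$. For a large fixed $\rho$, this shows that the expected volume of the set of witnesses has a positive lower limit. By (9) that volume is at most $\operatorname{vol}(B_\rho)\mathbf 1\{N_n=0\}$. Hence $\pi<1$.

Finally, the event that the original problem has no solution in $V$ for infinitely many $n$ has probability at least $1-\pi$. It is invariant under finite permutations of the replications. By the Hewitt–Savage law its probability is one. ∎

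## 5 APPLICATION: OPTION PRICING

In this section we make the limit law explicit for a single equation and apply it to the call with two dividends.

Let $C=\mathbb R$ and $A\ne0$, and suppose that $\lambda=\int|\nu|\,d\Lambda>0$. Let $\xi_1,\xi_2,\dots$ be independent, each distributed as $J\operatorname{sgn}\nu$ under $|\nu|\Lambda/\lambda$. Put

$$X_j=-\frac\lambda A(\xi_1+\dots+\xi_j),\qquad\Gamma=\sum_{j\ge1}E\Big[\frac{e^{-X_j}X_j^j}{j!};\,X_j>0\Big].$$

**Corollary 1** *Under these conditions and a–c, $\Gamma$ is finite, and*

$$\pi=\frac{|A/M|}{1+\Gamma},\qquad\lim_nP(N_n=j)=\Big|\frac AM\Big|\frac{\Gamma^{j-1}}{(1+\Gamma)^{j+1}}\quad(j\ge1).$$

*Proof.* For $u>0$, $Y$ is a compound Poisson process with drift $A$, rate $\lambda$ and jumps $\xi_j$. It has a zero after exactly $j$ jumps when $X_j>0$ and exactly $j$ jumps occur by time $X_j/\lambda$. So the mean number of positive zeros is $\Gamma$.

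That number is almost surely finite, and by the strong Markov property it is geometric. Its ratio is therefore $\theta=\Gamma/(1+\Gamma)<1$. The number of negative zeros is an independent copy. Thus $P(N^*=j)=j\theta^{j-1}(1-\theta)^2$, and we apply (4). ∎

Now consider a call with strike $K_0$ and expiration $t_3$, on a stock paying dividends $D_1,D_2$ at times $t_1<t_2<t_3$. As in Fu and Hu (1995), the price net of the present value of future dividends is a geometric Brownian motion, with interest rate $r$ and volatility $\varsigma>0$. Put $\tau_i=t_{i+1}-t_i$ and $\bar D=D_1+D_2e^{-r\tau_1}$. The two growth factors are

$$R_1=e^{(r-\varsigma^2/2)\tau_1+\varsigma\sqrt{\tau_1}U},\qquad R_2=e^{(r-\varsigma^2/2)\tau_2+\varsigma\sqrt{\tau_2}\eta},$$

where $U$ and $\eta$ are independent standard normal variables.

Suppose that the optimal thresholds are finite, with $s_1>\bar D$ and $s_2>D_2$. At each threshold the holder is indifferent between exercising and waiting. We give the method the exact value of $s_2$ and ask it only for $s_1$.

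Up to a positive deterministic factor, the smoothed estimator of the derivative with respect to the first threshold $s$ is the simulated gain from waiting at price $s$. With $S=(s-\bar D)R_1$, this is

$$F(s,\omega)=e^{-r\tau_1}\Big[\mathbf 1\{S+D_2>s_2\}(S+D_2-K_0)+\mathbf 1\{S+D_2\le s_2\}e^{-r\tau_2}(SR_2-K_0)_+\Big]-(s-K_0).$$

The condition $S+D_2\le s_2$ has the form $U\le g(s)$, with

$$\nu=g'(s_1)=-\frac1{(s_1-\bar D)\varsigma\sqrt{\tau_1}}.$$

Assumption a holds with $L=c(1+R_1)(1+R_2)$. Assumption b holds because $F(s_1,\omega)$ has an absolutely continuous component. The jump is

$$J=e^{-r\tau_1}\big[e^{-r\tau_2}((s_2-D_2)R_2-K_0)_+-(s_2-K_0)\big].$$

It is not constant, and indifference at $s_2$ says that $EJ=0$. By (2) and $ER_i=e^{r\tau_i}$,

$$M=A=-e^{-r(\tau_1+\tau_2)}E\big[R_1R_2;\ S+D_2\le s_2,\ SR_2<K_0\big]<0,$$

where $S$ is evaluated at $s=s_1$. So assumption c holds as well.

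Corollary 1 now applies with $\xi=-J$ and $\lambda=|\nu|\,p(g(s_1))$. Since $J$ takes both signs, $\Gamma>0$. Therefore

$$\lim_nP(N_n=0)=\frac\Gamma{1+\Gamma}>0.$$

Here the pathwise derivative is unbiased at $s_1$, and the limit law of the number of solutions has mean exactly one. Nevertheless, with probability one the sample-path equation has no solution near $s_1$ for infinitely many $n$.

## 6 CONCLUSIONS

Under assumptions a–c we have found the limit law of the number of exact solutions of a sample-path variational inequality with jumps. We have also shown that solvability with probability tending to one is equivalent to a determinant condition in each cell of the normal manifold. A second dividend is enough to violate that condition in the option-pricing problem.

By Lemma 3, the smallest normal-map residual is always $O_P(1/n)$ in this setting, so a tolerance $\varepsilon_n$ with $n\varepsilon_n\to\infty$ can be met with probability tending to one. We have not determined whether $\pi=1$ implies almost-sure solvability for all large $n$. Nor have we treated replications that jump across several surfaces.
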